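\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The Spectrum of the Bouncy Particle Sampler and its High-Dimensional Asymptotics for Isotropic Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bouncy Particle Sampler (BPS) is a non-reversible Monte Carlo method whose mixing in high dimensions is commonly predicted from that of Randomized Hamiltonian Monte Carlo (RHMC). We study the $L^2$ spectrum of BPS itself, with complete refreshment at a fixed rate $\lambda$. For potentials whose Hessian is bounded and whose gradient tends to infinity, the spectrum is discrete to the right of $-\lambda$. To the right of $-\lambda/2$ it is real, and it controls the semigroup with constants independent of the target and of the dimension $d$.

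For the standard Gaussian target we let $d\to\infty$. The number of modes with decay rate below $a<\lambda/2$ is asymptotic to an explicit multiple of a power of $d$, except at finitely many thresholds where the exponent may jump. This yields the sharp dimension-free convergence rate on the orthogonal complement of the rotation-invariant functions. For every $\lambda$ it is strictly smaller than the spectral gap of RHMC. If $\lambda\le3/8$, the whole spectrum to the right of $-\lambda$ converges to a real segment. For larger $\lambda$ this holds outside two explicit bounded sectors, which we leave open. In particular, for $\lambda<2$, none of the infinitely many non-real eigenvalues of RHMC in this half-plane is a limit of eigenvalues of BPS. They lie in the limiting pseudospectrum, which we identify in this half-plane for every $\lambda$.
\end{abstract}

{\small Keywords:} Bouncy particle sampler; Randomized Hamiltonian Monte Carlo; Weyl law; Pseudospectrum; Complex scaling.

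\section{Introduction}
Piecewise deterministic Markov processes provide a way of sampling from a density proportional to $e^{-U}$ on $\R^d$ without reversibility and without time discretization. A leading example is the Bouncy Particle Sampler (BPS) \cite{PW,BVD}. It moves along straight lines, reflects off the level sets of $U$ at random times, and redraws its velocity at a rate $\lambda$. Hypocoercivity gives lower bounds on its $L^2$ convergence rate \cite{ADNR,LW}, and convergence in entropy has recently been examined in \cite{MW,LL}. Such bounds describe the slowest behaviour of the process. They do not say how many modes are slow, or how the others relax.

Scaling limits give complementary information. For Gaussian targets, Bierkens, Kamatani and Roberts \cite{BKR} showed that the log-density evolves diffusively on a long time scale; see also \cite{SK}. Deligiannidis, Paulin, Bouchard-C\^ot\'e and Doucet \cite{DPBD} kept $\lambda$ fixed and obtained Randomized Hamiltonian Monte Carlo (RHMC) \cite{BS} as the limit of a single coordinate. Their theorem is stated for autoregressive refreshment, and their simulations use complete refreshment. They proposed to tune BPS by means of the convergence rate of RHMC, and conjectured that the poorly mixing functions span a low-dimensional subspace. They also asked whether the whole spectrum of BPS can be described in high dimensions, as Bierkens and Verduyn Lunel \cite{BVL} had done for the one-dimensional Zig-Zag process.

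In the present paper we address this question for complete refreshment. We begin with a structure theorem, valid in every dimension when $\nabla^2U$ is bounded and $|\nabla U|\to\infty$. The spectrum in $\{\Re z>-\lambda\}$ is discrete. In $\{\Re z>-\lambda/2\}$ it is real and can be counted by a self-adjoint problem. Removing the modes slower than $a<\lambda/2$ leaves a semigroup bounded by $e^{-at}\lambda/(\lambda-2a)$, so information on eigenvalues passes to convergence rates with no loss in the dimension.

The second and main part of the paper concerns the standard Gaussian target as $d\to\infty$. Other isotropic Gaussians reduce to it by scaling. We prove a Weyl law for the modes slower than $\lambda/2$. It shows a hierarchy: of order $d$ modes are rotation-invariant, and families of order $d^{\ell+1}$ appear at explicit thresholds $a_\ell$. The first positive threshold is always strictly below the spectral gap of RHMC. We then turn to the whole half-plane $\{\Re z>-\lambda\}$, where the limiting pseudospectrum is an explicit two-dimensional set containing the eigenvalues of RHMC. The spectrum itself is much smaller. It collapses onto the real segment $(-\lambda,0]$ if $\lambda\le3/8$. For larger $\lambda$ we prove the same outside two sectors of the disc $|z+\lambda|\le\lambda/2$, and we have not determined what happens inside them. The oscillating modes of RHMC, which are the visible effect of non-reversibility in the scaling limit, are therefore not limits of eigenvalues of BPS when $\lambda<2$.

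The closest earlier spectral results are one-dimensional \cite{MM,BVL}, or concern the low-temperature limit on a torus of fixed dimension \cite{GN}. We are not aware of earlier eigenvalue asymptotics for BPS as $d\to\infty$. Several of our tools are classical. The reduction to an operator acting on functions of the position goes back to neutron transport theory \cite{LeW}, and compactness comes from velocity averaging \cite{GLPS}. The velocity-flip symmetry was used to show that small eigenvalues are real in \cite{HHS,GN}. We separate the spectrum from the pseudospectrum \cite{TE} by complex scaling \cite{AC,Hu}. What makes these tools applicable as $d\to\infty$ is an exact excursion formula, which turns BPS into a family of one-dimensional semiclassical operators with Planck constant $2/d$.

Section~2 gives the definitions and the results, and Sections~3--5 give the proofs.

\section{Main results}
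\subsection{Notation}
We write $x_\pm=\max\{\pm x,0\}$. Function spaces are complex, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ denote the $L^2$ inner product and norm, or the operator norm. The norm of a resolvent is infinite on the spectrum. Fractional powers are principal branches. Throughout, $\lambda>0$ is fixed,
\[
\HH:=\{z\in\mathbb C:\Re z>-\lambda\},\qquad w:=z+\lambda .
\]

\subsection{The Bouncy Particle Sampler}
Let $\bar\pi\propto e^{-U}$ be a probability density on $\R^d$ and let $\pi=\bar\pi\otimes N(0,I_d)$. Put $p(x,v)=v\cdot\nabla U(x)$. Let $\mathfrak Rf(x,v)=f(x,R(x)v)$, where $R(x)$ is the reflection in $\nabla U(x)^\perp$, or the identity if $\nabla U(x)=0$. Let $\Pi$ denote integration of $v$ against $N(0,I_d)$. The generator of BPS on $L^2(\pi)$ is
\[
\A=\B+\lambda(\Pi-I),\qquad \B f=v\cdot\nabla_xf+p_+(\mathfrak Rf-f),
\]
and $P^t=e^{t\A}$ is its semigroup. For $\Re w>0$ we set
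\[
G(w)=(w-\B)^{-1},\qquad K(w)=\Pi G(w)\Pi\quad\text{acting on }L^2(\bar\pi).
\]

\subsection{Randomized Hamiltonian Monte Carlo}
The generator of RHMC is obtained by replacing $\B$ with $v\cdot\nabla_x-\nabla U\cdot\nabla_v$. For $\ell\ge0$ and $\Re\zeta>0$ define
\begin{equation}\label{eq:h}
h_\ell(\zeta)=\int_0^\infty e^{-\zeta t}\cos^\ell t\rd t=\E\frac1{\zeta-iJ_\ell}=\E\frac{\zeta}{\zeta^2+J_\ell^2},
\end{equation}
where $J_\ell$ is a sum of $\ell$ independent random signs. If $U=|x|^2/2$, Mehler's formula shows that the analogue of $K(w)$ for RHMC multiplies Hermite polynomials of degree $\ell$ by $h_\ell(w)$. By the identities \eqref{eq:BS} below, the spectrum of RHMC in $\HH$ is therefore
\[
\Sigma^{\rm H}=\{z\in\HH:\lambda h_\ell(z+\lambda)=1\text{ for some }\ell\ge0\}
\]
in every dimension. Its spectral gap is $g^{\rm H}=\inf\{-\Re z:z\in\Sigma^{\rm H}\setminus\{0\}\}$.

\subsection{Main results}
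\subsubsection{Spectral Structure for General Targets}
\begin{assumption}\label{ass}
$U\in C^2(\R^d)$, $\sup_x\|\nabla^2U(x)\|\le M<\infty$, and $|\nabla U(x)|\to\infty$ as $|x|\to\infty$.
\end{assumption}
This covers the strongly convex potentials of \cite{DPBD}, but convexity is not required.

\begin{theorem}\label{thm:gen}
Suppose that Assumption~\ref{ass} holds, and let $0<a<\lambda/2$.
\begin{enumerate}
\item[(i)] The spectrum of $\A$ in $\HH$ consists of isolated eigenvalues of finite multiplicity. The point $-\lambda$ is an eigenvalue of infinite multiplicity.
\item[(ii)] The eigenvalues with $\Re z>-\lambda/2$ are real and semisimple. The number $N(a)$ of eigenvalues in $(-a,0]$ equals the number of eigenvalues larger than $1$ of the compact self-adjoint operator $\lambda K(\lambda-a)$, both counted with multiplicity.
\item[(iii)] The spectral projection $Q_a$ for the eigenvalues in $(-a,0]$ has norm at most $\lambda/(\lambda-2a)$, and
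\[
\|P^tf\|\le\frac{\lambda}{\lambda-2a}\,e^{-at}\|f\|\qquad\text{whenever }Q_af=0,\ t\ge0 .
\]
\end{enumerate}
\end{theorem}

\subsubsection{A Weyl Law and the Sharp Dimension-free Rate}
In the remaining results $U(x)=|x|^2/2$, and we write $\A_d$ and $N_d$. For $r>0$, $\Re w>0$ and $0\le a<\lambda$ let
\begin{gather*}
k_\ell(w,r)=r\,h_\ell(wr)=\int_0^\infty e^{-wt}\cos^\ell(t/r)\rd t,\\
V_\ell(a)=\frac1\pi\int_0^\infty\Big(\lambda^2k_\ell(\lambda-a,r)^2-\tfrac14(r+r^{-1})^2\Big)_+^{1/2}\rd r .
\end{gather*}
Define the thresholds
\[
a_\ell=\inf\Big\{a\in[0,\lambda/2):\ \max_{r>0}\frac{2\lambda k_\ell(\lambda-a,r)}{r+r^{-1}}\ge1\Big\},\qquad \inf\emptyset:=\lambda/2 .
\]

\begin{theorem}\label{thm:weyl}
Let $U=|x|^2/2$. Then $a_0=0$, $a_\ell>0$ for $\ell\ge1$, and only finitely many $a_\ell$ are smaller than $\lambda/2$. Suppose that $a\in(0,\lambda/2)$ is not a threshold, and let $\ell$ be the largest index with $a_\ell<a$. Then $V_\ell(a)>0$ and
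\[
N_d(a)\sim\frac{V_\ell(a)}{\ell!}\,d^{\ell+1}\qquad(d\to\infty).
\]
The smallest positive threshold is $a_*:=\min\{a_1,a_2\}$, and for $0<a<a_*$,
\[
N_d(a)\sim\frac d2\Big(\frac{\lambda^2}{(\lambda-a)^2}-1\Big).
\]
\end{theorem}

Let $\mathcal I\subset L^2(\pi)$ be the space of functions with $f(Ox,Ov)=f(x,v)$ for all orthogonal matrices $O$. A function of $x$ lies in $\mathcal I^\perp$ exactly when its conditional mean given $|x|$ vanishes.

\begin{corollary}\label{cor:rate}
Let $U=|x|^2/2$. If $0<a<a_*$, then for all sufficiently large $d$,
\[
\|P^tf\|\le\frac{\lambda}{\lambda-2a}\,e^{-at}\|f\|\qquad(f\in\mathcal I^\perp,\ t\ge0).
\]
If $a>a_*$, there is $c>0$ such that, for large $d$, $\mathcal I^\perp$ contains at least $cd^2$ linearly independent eigenfunctions with eigenvalues in $(-a,0]$. Moreover $0<a_*<g^{\rm H}<\lambda/2$ for every $\lambda>0$.
\end{corollary}

\begin{remark}
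Discarding of order $d$ modes thus makes BPS converge at a dimension-free rate. To reach the rate of RHMC one must discard at least of order $d^2$. The two rates can differ substantially: at $\lambda=2$, evaluating the formulas gives $a_*\approx0.43$ and $g^{\rm H}\approx0.70$.
\end{remark}

\subsubsection{The Limiting Spectrum and Pseudospectrum}
\begin{theorem}\label{thm:pseudo}
Let $U=|x|^2/2$ and
\[
\Sigma=\big\{z\in\HH:\ \lambda k_\ell(z+\lambda,r)\in[\tfrac12(r+r^{-1}),\infty)\text{ for some }\ell\ge0,\ r>0\big\}.
\]
If $z\in\Sigma$, then $\|(z-\A_d)^{-1}\|\to\infty$. If $z\in\HH\setminus\Sigma$, then $\limsup_d\|(z-\A_d)^{-1}\|<\infty$.
\end{theorem}

Taking $r=1$ shows that $\Sigma\supset\Sigma^{\rm H}$. Taking $\ell=1$ and $r=1/|w|$ shows that $\Sigma$ contains the two-dimensional region $0<\Re w\le\lambda|w|/(1+|w|^2)$. Our next result shows that the eigenvalues occupy only a small part of $\Sigma$. Put
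\[
D_\lambda=\begin{cases}\emptyset,&\lambda\le3/8,\\ \{z\in\HH:\ |z+\lambda|\le\lambda/2,\ |\Im z|\ge\Re z+\lambda\},&\lambda>3/8.\end{cases}
\]

\begin{theorem}\label{thm:spec}
Let $U=|x|^2/2$. Every point of $(-\lambda,0]$ is a limit of real eigenvalues of $\A_d$. Conversely, for every $\varepsilon>0$ and all sufficiently large $d$, every eigenvalue of $\A_d$ with $\Re z\ge-\lambda+\varepsilon$ lies within distance $\varepsilon$ of $(-\lambda,0]\cup D_\lambda$.
\end{theorem}

\begin{corollary}\label{cor:ghost}
Let $U=|x|^2/2$ and $\lambda<2$. Then $\Sigma^{\rm H}$ has infinitely many non-real points, including $-\lambda/2\pm i\sqrt{1-\lambda^2/4}$. Each of them has a fixed neighbourhood which contains no spectrum of $\A_d$ for all large $d$, although the resolvent norm at the point tends to infinity.
\end{corollary}

\begin{remark}
We do not know whether $D_\lambda$ contains limits of eigenvalues, and we have not optimized the constant $3/8$. Apart from the point $-\lambda$, the region $\Re z\le-\lambda$ is not studied here.
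\end{remark}

\paragraph{Sketch of Proof.}
A point $z\in\HH$ is an eigenvalue exactly when $1$ is an eigenvalue of $\lambda K(w)$. Between refreshments, a particle at radius $r\sqrt d$ travels close to a circle at angular speed $1/r$. On spherical harmonics of degree $\ell$ this produces the factor $k_\ell(w,r)$. Each refreshment also moves the energy $|x|^2/2$ by an amount of order one, and this acts locally as a convolution. Writing $\xi$ for the frequency dual to the energy, we find that on harmonics of degree $\ell$ the operator $K(w)$ has the semiclassical symbol
\begin{equation}\label{eq:sym0}
s_\ell(r,\xi)=\frac{k_\ell(w,r)}{\sqrt{\frac14(r+r^{-1})^2+r^2\xi^2}} .
\end{equation}
RHMC corresponds to the single point $(r,\xi)=(1,0)$. The pseudospectrum sees the whole range of $s_\ell$, and the Weyl law measures the area of $\{\lambda s_\ell>1\}$. The eigenvalues do not change when $r$ is rotated into the complex plane, and a suitable rotation removes every solution of $\lambda s_\ell=1$.

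\section{Proof of Spectral Structure Result -- Theorem~\ref{thm:gen}}
\subsection{Compactness}
Let $Ff(x,v)=f(x,-v)$. On $C_c^\infty$, integration by parts shows that the formal adjoint of $\B$ is $F\B F=-v\cdot\nabla_x+p_-(\mathfrak R-I)$, and that
\begin{equation}\label{eq:carre}
\B|g|^2=2\Re(\bar g\B g)+p_+|\mathfrak Rg-g|^2,\qquad -2\Re\langle\B g,g\rangle=\int p_+|\mathfrak Rg-g|^2\rd\pi .
\end{equation}
If $g\in L^2(\pi)$ and $\B g\in L^2(\pi)$ as a distribution, then $g$ is a limit of $C_c^\infty$ functions in the graph norm. To see this, cut off in $|v|$ and then in $x$, which commutes with the bounces. Then mollify in $x$ and finally in $v$, noting that the bounce term is locally bounded. Hence the closures of $\B$ and $F\B F$ are dissipative and adjoint to each other. By the Lumer--Phillips theorem, the closure of $\B$ is the generator of the process without refreshment. In particular $\|G(w)\|\le1/\Re w$ and $\A^*=F\A F$, and $K(w)$ is self-adjoint for real $w$.

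\begin{lemma}\label{lem:cpt}
Under Assumption~\ref{ass}, $\Pi G(w)$ is compact for $\Re w>0$.
\end{lemma}
\begin{proof}
We show that $\{\Pi g:g\in C_c^\infty,\ \|g\|+\|\B g\|\le1\}$ is precompact. Fix $n$ and put $W=(1+|\nabla U|^2)^{1/2}$ and $\chi=\mathbf 1_{|v|\le n}\,p/W$. Then $|\chi|\le n$, $|v\cdot\nabla_x\chi|\le2Mn^2$, and
\[
F\B F\chi=-v\cdot\nabla_x\chi+2\,\mathbf 1_{|v|\le n}\,p_-^2/W .
\]
By \eqref{eq:carre}, $\B|g|^2$ has $L^1(\pi)$ norm at most $4$. Testing it against $\chi$ bounds $\int_{|v|\le n}|g|^2p_-^2/W\rd\pi$. On $\{p>0,|v|\le n\}$ we use $|g|^2\le2|\mathfrak Rg|^2+2|\mathfrak Rg-g|^2$, the bound $p^2/W\le np_+$, and \eqref{eq:carre}. Together these give
\begin{equation}\label{eq:tail}
\int_{|v|\le n}|g|^2\,p^2/W\rd\pi\le C_n .
\end{equation}
The velocities with $|v|>n$ or $|p|<\delta|\nabla U|$ contribute at most $\mathbb P(|v|>n)^{1/2}+\delta^{1/2}$ to $\|\Pi g\|$. By \eqref{eq:tail}, the contribution of the other velocities on $\{|x|>R\}$ has squared norm at most $C_n\delta^{-2}\sup_{|x|>R}W/|\nabla U|^2$. Thus $\|\mathbf 1_{|x|>R}\Pi g\|\to0$ as $R\to\infty$, uniformly in $g$.

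On bounded sets, $g$ and $v\cdot\nabla_xg$ are bounded in $L^2$. The averaging lemma \cite{GLPS} states that averages of such functions against a bounded, compactly supported weight in $v$ are locally bounded in $H^{1/2}$. Rellich's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\paragraph{Part (i).} We have $z-\A=(I-\lambda\Pi G(w))(w-\B)$. Lemma~\ref{lem:cpt} and the analytic Fredholm theorem give discreteness. Every centred function of $|v|$ satisfies $\A f=-\lambda f$.

We record that $z-\A$ is invertible if and only if $I-\lambda K$ is, with
\begin{equation}\label{eq:BS}
(z-\A)^{-1}=G+\lambda G(I-\lambda K)^{-1}\Pi G,\qquad (I-\lambda K)^{-1}=I+\lambda\Pi(z-\A)^{-1}\Pi .
\end{equation}
Also, $f\mapsto\lambda Gf$ is a bijection from $\ker(I-\lambda K)$ to $\ker(z-\A)$, with inverse $\Pi$.

\paragraph{Part (ii).} The operator $\A$ is symmetric for the indefinite form $[f,g]=\langle Ff,g\rangle$. The quantity $\|f\|^2-[f,f]$ is twice the squared norm of the part of $f$ that is odd in $v$, so it is at most $2\|f-\Pi f\|^2$. Therefore
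\begin{equation}\label{eq:krein}
2\Re\langle\A f,f\rangle\le-\lambda\|f\|^2+\lambda[f,f].
\end{equation}
If $(z-\A)g=f$, it follows that
\begin{equation}\label{eq:res}
|\Im z|\,|[g,g]|\le\|f\|\|g\|,\qquad(2\Re z+\lambda)\|g\|^2\le\lambda[g,g]+2\|f\|\|g\| .
\end{equation}
An eigenfunction $g$ with $\Re z>-\lambda/2$ thus has $[g,g]>0$, and $z$ is real. A relation $g=(\A-z)g'$ would give $[g,g]=[g',(\A-z)g]=0$, so $z$ is semisimple.

For real $w>\lambda$ we have $\|\lambda K(w)\|<1$. If $w>\lambda/2$ and $\lambda K(w)f=f\ne0$, then
\[
\langle K'(w)f,f\rangle=-\langle Gf,G^*f\rangle=-[Gf,Gf]<0 .
\]
By analytic perturbation theory, as $w$ decreases every eigenvalue branch of $\lambda K(w)$ that meets $1$ crosses it upwards. The number of branches above $1$ at $w=\lambda-a$ is therefore $\sum_{w>\lambda-a}\dim\ker(I-\lambda K(w))=N(a)$.

\paragraph{Part (iii).} Let $0<a'<a$. On $\ker Q_a$ the resolvent is bounded in $\{\Re z\ge-a'\}$. This follows from \eqref{eq:res} for $|\Im z|\ge1$, from contractivity for $\Re z\ge1$, and from continuity on the remaining compact set. By the Gearhart--Pr\"uss theorem \cite[Theorem~V.1.11]{EN}, a Hilbert space semigroup with bounded resolvent in the right half-plane is exponentially stable. Hence $C=\sup_te^{a't}\|P^t|_{\ker Q_a}\|$ is finite, and $C\ge1$.

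Let $f\in\ker Q_a$ have norm one. Since $[P^sf,P^sf]=[P^{2s}f,f]\le Ce^{-2a's}$, integrating \eqref{eq:krein} gives
\[
\|P^tf\|^2\le e^{-\lambda t}+\lambda C\int_0^te^{-\lambda(t-s)-2a's}\rd s\le\frac{\lambda C}{\lambda-2a'}\,e^{-2a't}.
\]
Thus $C^2\le\lambda C/(\lambda-2a')$, and we let $a'\uparrow a$.

Finally let $g=Q_af=\sum g_j$, where $f$ is arbitrary and $\A g_j=z_jg_j$ with distinct $z_j\in(-a,0]$. The $g_j$ are orthogonal for $[\cdot,\cdot]$, and $[g_j,g_j]\ge0$. Integrating \eqref{eq:krein} along $\sum e^{z_jt}g_j$ over $t\le0$ gives
\[
\|g\|^2\le\sum_j\frac{\lambda}{\lambda+2z_j}[g_j,g_j]\le\frac\lambda{\lambda-2a}[g,g].
\]
The projection $Q_a$ is symmetric for $[\cdot,\cdot]$, so $[g,g]=[g,f]\le\|g\|\|f\|$. This bounds $\|Q_a\|$.\qed

\section{Proofs of the Weyl law and of the pseudospectral limit}
From now on $U=|x|^2/2$ and $d\ge4$.

\subsection{An exact formula}
Under $\bar\pi$ the energy $u=|x|^2/2$ has the Gamma$(d/2)$ density $\varpi$. By rotation invariance, $K(w)$ maps $\psi(u)Y(x/|x|)$, where $Y$ is a spherical harmonic of degree $\ell$, to $(K_\ell(w)\psi)(u)Y(x/|x|)$. We regard $K_\ell(w)$ as an operator on $L^2((0,\infty),\mathrm du)$ through $\psi\mapsto\psi\sqrt\varpi$.

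Let $\sigma$ have the law of $|v|$. Independently, let $J=\ell-2L$, where $L$ is binomial with $\ell$ trials and a Beta$(d/2-1,d/2-1)$ success probability. For $0<y<u$ define
\begin{align*}
b(y,u)&=\Big(\frac{\Gamma(d/2)}{\Gamma((d-1)/2)}\Big)^{1/2}y^{-1/4}\Big(\frac yu\Big)^{(d-2)/4}\frac{e^{-(u-y)/2}}{\sqrt{\pi(u-y)}},\\
q(y,u)&=e^{-w\sqrt{2(u-y)}/\sigma}\Big(\frac{\sqrt y+i\sqrt{u-y}}{\sqrt u}\Big)^J,\\
\mu(y,u)&=\frac12\int_u^\infty e^{-(u'-u)}\Big(q(y,u)+\frac{q(y,u')^2}{q(y,u)}\Big)\rd u',\\
\nu(y)&=\int_y^\infty e^{-(u'-y)}q(y,u')^2\rd u',\qquad\kappa(y)=\frac{\sqrt{2\pi}}{\sigma(1-\nu(y))}.
\end{align*}

\begin{lemma}\label{lem:kernel}
$K_\ell(w)$ has a symmetric kernel, given for $u_1<u_2$ by
\begin{equation}\label{eq:kernel}
\E\int_0^{u_1}b(y,u_1)b(y,u_2)\Big[\kappa(y)\mu(y,u_1)\mu(y,u_2)+\frac{\sqrt{\pi/2}}{\sigma}\,e^{u_1-y}\,\frac{\mu(y,u_2)}{q(y,u_1)}\Big]\rd y ,
\end{equation}
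where the expectation is over $\sigma$ and $J$.
\end{lemma}
\begin{proof}
Consider the stationary process without refreshment. It stays in a plane, and it conserves $\sigma=|v|$ and $y=u-s^2/2$, where $s=x\cdot v/\sigma$. The variables $\sigma,y,s$ are independent, $s$ is standard normal, and $y$ has the Gamma$((d-1)/2)$ density $\rho$. Note that
\begin{equation}\label{eq:bcond}
b(y,u)=\sqrt{\frac{\rho(y)}{\varpi(u)}}\;\frac{e^{-(u-y)}}{\sqrt{\pi(u-y)}} .
\end{equation}
Let $\Phi_t$ be the polar angle swept out by time $t$. For a real normalized harmonic $Y$, averaging $Y(x_0/|x_0|)Y(x_t/|x_t|)$ over rotations gives the normalized Gegenbauer polynomial of index $d/2-1$ at $\cos\Phi_t$. By its Fourier expansion \cite[Section~4.9]{Sz}, this is the mean of $e^{iJ\Phi_t}$ over $J$. The bilinear form of $K_\ell(w)$ is thus
\[
\E\int_0^\infty\psi_1(u(0))\,\psi_2(u(t))\,e^{-wt+iJ\Phi_t}\rd t .
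\]

Fix $\sigma,y,J$. The bounce rate is $(\mathrm du/\mathrm dt)_+$. Hence $u$ performs independent excursions from $y$ up to a level $u'=y+\mathrm{Exp}(1)$ and back. Their mean duration is $\sqrt{2\pi}/\sigma$, and $\mathrm dt=|\mathrm du|/(\sigma\sqrt{2(u-y)})$. A passage between $y$ and $u$, in either direction, multiplies $e^{-wt+iJ\Phi_t}$ by $q(y,u)$. The stationary law is the normalized occupation measure of one excursion.

An excursion visits each level $u<u'$ twice. Summed over both visits, the expected weight from the start of the excursion to level $u$ is $m(u)=2e^{-(u-y)}\mu(y,u)$. The same holds from level $u$ to the end. A complete excursion has expected weight $\nu$. Pairs of visits in different excursions therefore contribute $m(u_1)m(u_2)/(1-\nu)$.

Within one excursion, there are two passages from $u_1$ to $u_2>u_1$. Their weights are $q(y,u_2)/q(y,u_1)$ and $q(y,u')^2/(q(y,u_1)q(y,u_2))$, so they contribute $m(u_2)/q(y,u_1)$. The two passages from $u_2$ to $u_1$ have the same weights. Multiplying the total by
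\[
\rho(y)\,\frac{\sigma}{\sqrt{2\pi}}\;\frac{1}{2\sigma^2\sqrt{(u_1-y)(u_2-y)}}\;\frac1{\sqrt{\varpi(u_1)\varpi(u_2)}}
\]
and using \eqref{eq:bcond} gives \eqref{eq:kernel}.
\end{proof}

Let $B$ be the operator with kernel $b(y,u)\mathbf 1_{y<u}$, and let $I_\delta=[\delta d,d/\delta]$.

\begin{lemma}\label{lem:norms}
With an absolute constant $C$, we have $\|B\|\le1$ and $\|\mathbf 1_{y\notin I_\delta}B\|\le C\delta^{1/4}$. The symmetric kernel equal to $\int_0^{u_1}b(y,u_1)b(y,u_2)e^{u_1-y}\rd y$ for $u_1<u_2$ has operator norm at most $C$.
\end{lemma}
\begin{proof}
By \eqref{eq:bcond}, $B$ is unitarily equivalent to conditional expectation given $y$. For $y>d/\delta$, $b$ is at most $C\delta^{1/4}$ times the integrable convolution kernel $e^{-t/2}t^{-1/2}$, where $t=u-y$. For $y<\delta d$, it is at most $C\delta^{1/4}d^{1/2}$ times $y^{-1/2}(y/u)^{(d-2)/4}(u-y)^{-1/2}$. This last kernel is homogeneous of degree $-1$, so its norm is $\int_1^\infty x^{-d/4}(x-1)^{-1/2}\rd x=O(d^{-1/2})$.

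For the final claim, condition on $y$. It suffices to bound the kernel $e^{\min(t_1,t_2)}$ on $L^2$ of the Gamma$(1/2)$ law, or equivalently $e^{-|t_1-t_2|/2}(t_1t_2)^{-1/4}$ on $L^2(\mathrm dt)$. This kernel is square integrable on $\{\min(t_1,t_2)\le1\}$, and it is dominated by an integrable convolution kernel elsewhere.
\end{proof}

\subsection{Large degrees and frequencies}
Below, $S$ denotes a Rayleigh variable, $\mathbb P(S>s)=e^{-s^2/2}$, which stands for $\sqrt{2(u'-y)}$.

\begin{lemma}\label{lem:large}
For every $\varepsilon>0$ there are $\Omega$ and $d_0$ such that $\|K_\ell(w)\|\le\varepsilon$ whenever $d\ge d_0$, $\Re w\ge\varepsilon$ and $\ell+|w|\ge\Omega$.
\end{lemma}
\begin{proof}
Since $\|K(w)\|\le1/\Re w$, we may assume that $\Re w\le1/\varepsilon$. We have $|\mu|\le1$ and $|\mu(y,u_2)/q(y,u_1)|\le1$. Moreover
\begin{equation}\label{eq:realnu}
|\nu|\le\E_Se^{-2S\Re w/\sigma},\qquad\text{so that}\qquad|\kappa|\le C(1+\sigma^{-1}).
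\end{equation}
Lemma~\ref{lem:norms} gives $\|K_\ell(w)\|\le C\delta^{1/2}+Cd^{-1/2}+\sup_{y\in I_\delta}\E|\kappa(y)|$. Fix a small $\delta$. By \eqref{eq:realnu} we may restrict to $\sigma\in[\sqrt d/2,2\sqrt d]$. Then
\[
\nu=\E_Se^{iX}+O(d^{-1/2}),\qquad X=\frac{2JS_y}{\sqrt{2y}}-\frac{2S\Im w}\sigma,\qquad S_y=\sqrt{2y}\arctan\frac S{\sqrt{2y}} .
\]
Write $X=\alpha S+\beta\tilde S$ with $\tilde S=6y(S-S_y)$, so that $\mathrm d\tilde S/\mathrm dS=3S^2/(1+S^2/(2y))$. For large $d$, $|\mathrm dX/\mathrm dS|$ is comparable to $|\alpha|+|\beta|$ throughout $[1,2]$ if $|\alpha|\ge50|\beta|$, and throughout $[10,11]$ otherwise. Hence
\[
\E_S(1-\cos X)\ge c\min\{1,\alpha^2+\beta^2\}.
\]
Also $|\E_SX|\le|\E_S\sin X|+C(\alpha^2+\beta^2)$. These two bounds give $|1-\E_Se^{iX}|\ge c\min\{1,|\E_SX|\}$. Therefore
\[
\sigma|1-\nu|\ge c\min\{\sqrt d,|J-J_0|\}-C,
\]
where $J_0\in\R$ does not depend on $J$ and $|J_0|\ge c|\Im w|$.

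For large $j$, and then large $d$, we get $|\kappa|\le C/j$ on $\{|J-J_0|>j\}$. The atoms of a binomial law with success probability $\theta$ are at most $C(\ell\theta(1-\theta))^{-1/2}$. Averaging over $\theta$ gives $\mathbb P(|J-J_0|\le j)\le Cj(\ell+1)^{-1/2}$, uniformly in $d\ge4$. This probability vanishes if $\ell<|J_0|-j$. It thus tends to zero as $\ell+|\Im w|\to\infty$, and \eqref{eq:realnu} finishes the proof.
\end{proof}

\subsection{The symbol on real and complex contours}\label{sec:contour}
We compute the symbol on complex contours at once, since Section~5 needs it. Fix $\ell$, a sequence $w_d\to w\neq0$ with $0\le\arg w<\pi/2$, and $\varphi_0\in[0,\pi/4)$ with $\varphi_0\le\arg w$. Let $\eta>0$ be small, depending only on $w$ and $\varphi_0$. Call $\varphi\in C_c^\infty((0,\infty))$ \emph{admissible} if $-\eta\le\varphi\le\varphi_0+\eta$ and $|r\varphi'(r)|\le\eta$. With $r=\sqrt{2u/d}$, put
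\[
\gamma(u)=ue^{-2i\varphi(r)},\quad\hat r=re^{-i\varphi(r)},\quad\omega=\gamma'(u)=e^{-2i\varphi(r)}(1-ir\varphi'(r)),\quad\Lambda=\tfrac12\omega(1+\hat r^{-2}).
\]
Define $K_\ell^\varphi(w_d)$ by substituting $\gamma(y),\gamma(u_1),\gamma(u_2),\gamma(u')$ for $y,u_1,u_2,u'$ in \eqref{eq:kernel} and in the definitions of $b,q,\mu,\nu$. We insert a factor $\gamma'$ for each integration variable and a factor $(\gamma')^{1/2}$ for each of $u_1,u_2$. Thus $K_\ell^0=K_\ell$.

Symbols are defined in the Appendix. We write them as functions of $(r,\xi)$.

\begin{proposition}\label{prop:symbol}
For admissible $\varphi$, the operators $K_\ell^\varphi(w_d)$ are bounded for large $d$ and have the symbol
\[
s_\ell^\varphi(r,\xi)=\frac{\omega\,h_\ell(w\hat r)}{\sqrt{\Lambda^2+\xi^2}} .
\]
It satisfies $|s_\ell^\varphi|\le C/(r+r^{-1})$, with $C$ depending only on $w$ and $\varphi_0$. For $\varphi=0$ it is \eqref{eq:sym0}.
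\end{proposition}
\begin{proof}
\emph{Bounds on the kernels.} Since $y\log(u/y)\le u-y$,
\begin{equation}\label{eq:chord}
\gamma(u)-\gamma(y)=e^{-2i\varphi(r)}(u-y)(1+O(\eta))\qquad(0<y<u),
\end{equation}
where $r$ corresponds to $u$. For small $\eta$ it follows that $\Re(\gamma(u)-\gamma(y))\ge c(u-y)$. Hence the deformed $b$ is bounded in modulus by $Cb(cy,cu)$. The exponential factor of $b(y,u_1)b(y,u_2)e^{u_1-y}$ is $e^{-(u_2-u_1)/2}$. The deformation of this product is thus bounded by $C$ times its undeformed value at $(cy,cu_1,cu_2)$. After a dilation, Lemma~\ref{lem:norms} applies to both.

By \eqref{eq:chord}, the $u$-derivative of $w_d\sqrt{\gamma(u)-\gamma(y)}$ has argument $\arg w_d-\varphi(r)+O(\eta)$, which lies in $(-\pi/2,\pi/2)$. The modulus of the exponential factor of $q$ therefore decreases in $u$. The algebraic factor of $q$ is bounded by $C^\ell$. So is its reciprocal, which is obtained by changing the sign in front of $i\sqrt{u-y}$. Thus $|\mu|\le C$ and $|\mu(y,u_2)/q(y,u_1)|\le C$ for all $\sigma$.

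\emph{The denominator.} By Cauchy's theorem, the integral defining $\nu$ may be taken along $\gamma(y)+[0,\infty)$. If $\gamma(y)$ is real, \eqref{eq:realnu} applies. In general, put $\epsilon_1=w_d/\sigma$ and $\epsilon_2=J/\sqrt{2\gamma(y)}$. On this path $q^2=e^{-2\epsilon_1S}(1+2i\epsilon_2S+O(|\epsilon_2|^2S^2))$, so
\begin{equation}\label{eq:nu}
1-\nu=\sqrt{2\pi}\,(\epsilon_1-i\epsilon_2)+O\big((|\epsilon_1|+|\epsilon_2|)^2\big).
\end{equation}
If $J\neq0$, the argument of $i\epsilon_2$ is $\varphi\pm\pi/2$, which stays away from $\arg w$. Hence $|\epsilon_1-i\epsilon_2|\ge c(|\epsilon_1|+|\epsilon_2|)$.

If $\gamma(y)$ is not real, then $y$ is of order $d$ and $\epsilon_2=O(d^{-1/2})$. When $|\epsilon_1|$ is below a small constant, \eqref{eq:nu} gives $|1-\nu|\ge c|\epsilon_1|$. Otherwise $|\nu|\le\E_Se^{-2S\Re\epsilon_1}+O(d^{-1/2})\le1-c$. In all cases $|\kappa|\le C(1+\sigma^{-1})$ for large $d$.

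\emph{The limit.} These bounds show that $K_\ell^\varphi(w_d)$ is bounded, and that the second term of \eqref{eq:kernel} has norm $O(d^{-1/2})$. In the first term, the event $|\sigma-\sqrt d|>d^{1/4}$ contributes $o(1)$, and the range $y\notin I_\delta$ contributes $O(\delta^{1/2})$. We may therefore insert a continuous cutoff which confines $r=\sqrt{2y/d}$ to a compact set.

On that set, \eqref{eq:nu} gives $\kappa\to(w-iJ/\hat r)^{-1}$ uniformly. At $u=y+t$ we have $\mu\to1$, and the deformed $b$, multiplied by $\gamma'(y)^{1/2}\gamma'(u)^{1/2}$, converges to
\[
\hat r^{-1/2}\omega^{1/2}e^{-\Lambda t}(\pi t)^{-1/2}\qquad(t>0).
\]
The convergence is uniform in $r$ and $\sigma$, and it is dominated by $Ce^{-ct}t^{-1/2}$. By Lemma~\ref{lem:semi}(d), this factor has the symbol $\hat r^{-1/2}\omega^{1/2}(\Lambda-i\xi)^{-1/2}$. Its transpose has the same symbol with $-\xi$ in place of $\xi$. Finally, $J$ converges in law to $J_\ell$, and $\E(w-iJ_\ell/\hat r)^{-1}=\hat rh_\ell(w\hat r)$. Multiplying the symbols and letting $\delta\to0$ gives $s_\ell^\varphi$.

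The bound on $s_\ell^\varphi$ follows from $|h_\ell(w\hat r)|\le1/\Re(w\hat r)$ and $|\Lambda^2+\xi^2|^{1/2}\ge\Re\Lambda\ge c(1+r^{-2})$.
\end{proof}

By complex conjugation, \eqref{eq:sym0} is also the symbol of $K_\ell(w)$ when $\Im w<0$.

\subsection{Proof of Theorem~\ref{thm:pseudo}}
We have $z\in\Sigma$ if and only if $\lambda s_\ell$ takes the value $1$ for some $\ell$. In that case $\|(I-\lambda K_\ell(w))^{-1}\|\to\infty$ by Lemma~\ref{lem:semi}(b). Otherwise these inverses are eventually bounded for each $\ell$, and Lemma~\ref{lem:large} bounds them uniformly for all large $\ell$. Now apply \eqref{eq:BS}.\qed

\subsection{Proofs of Theorem~\ref{thm:weyl} and Corollary~\ref{cor:rate}}
For $0<a<\lambda$, let $n_{\ell,d}(a)$ be the number of eigenvalues of $\lambda K_\ell(\lambda-a)$ larger than $1$. The symbol is positive, and for each $r$ the equation $\lambda s_\ell=1$ has at most two solutions $\xi$. Lemma~\ref{lem:semi}(c) gives
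\begin{equation}\label{eq:count}
\frac{n_{\ell,d}(a)}d\longrightarrow\frac1{4\pi}\iint_{\lambda s_\ell>1}2r\rd r\rd\xi=V_\ell(a).
\end{equation}
The substitution $t=(r-r^{-1})/2$ yields
\begin{equation}\label{eq:V0}
V_0(a)=\tfrac12\big(\lambda^2(\lambda-a)^{-2}-1\big).
\end{equation}

\paragraph{The thresholds.} Put $m_\ell(w)=\max_r2\lambda k_\ell(w,r)/(r+r^{-1})=\max\lambda s_\ell$, which is continuous in $w>0$. Then $m_0(\lambda)=1$, and $m_\ell(\lambda)<1$ for $\ell\ge1$. Also $m_\ell\to0$ uniformly on $[\lambda/2,\lambda]$ as $\ell\to\infty$. This proves the first assertions of Theorem~\ref{thm:weyl}. Since $\cos^\ell\le\cos^2$ for $\ell\ge2$, we have $a_\ell\ge a_2$ for these $\ell$.

Let $T=w^2/(w^2+J_\ell^2/r^2)$, so that $wk_\ell=\E T$. If $w>\lambda/2$ and $\lambda k_\ell\ge1$, then $\E T>1/2$, and
\[
w^2\partial_wk_\ell=\E(T-2T^2)\le\E T\,(1-2\E T)<0 .
\]
It follows that $m_\ell(\lambda-a)>1$, and so $V_\ell(a)>0$, whenever $a_\ell<a<\lambda/2$.

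\paragraph{The count.} If $a<a_\ell$, then $\|\lambda K_\ell(\lambda-a)\|\to m_\ell(\lambda-a)<1$, so $n_{\ell,d}(a)=0$ for large $d$. By Lemma~\ref{lem:large}, this holds simultaneously for all such $\ell$. By Theorem~\ref{thm:gen}(ii), $N_d(a)$ is the sum of the $n_{\ell,d}(a)$, weighted by the dimensions of the spaces of spherical harmonics. These dimensions are asymptotic to $d^\ell/\ell!$. Theorem~\ref{thm:weyl} now follows from \eqref{eq:count} and \eqref{eq:V0}.

\paragraph{The rate.} Eigenfunctions arising from $\ell=0$ lie in $\mathcal I$, and the others lie in $\mathcal I^\perp$. If $a<a_*$ and $d$ is large, the range of $Q_a$ is contained in $\mathcal I$. Since $Q_a$ commutes with rotations, it vanishes on $\mathcal I^\perp$, and Theorem~\ref{thm:gen}(iii) applies.

The inequalities \eqref{eq:res} hold for RHMC too, so its eigenvalues with $\Re z>-\lambda/2$ are real. From $\lambda h_2(\lambda/2)>1>\lambda h_2(\lambda)$ we get $g^{\rm H}<\lambda/2$. Since $h_\ell\to0$ uniformly on $[\lambda/2,\lambda]$, the gap is attained: $\lambda h_\ell(w)=1$ for $w=\lambda-g^{\rm H}$ and some $\ell\ge1$. At $r=1$ we have $\partial_rk_\ell>0$, while $r+r^{-1}$ is stationary. Thus $m_\ell(w)>1$, and $a_*\le a_\ell<g^{\rm H}$.

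In particular $a_*<\lambda/2$. Applying \eqref{eq:count} just above $a_*$, with $\ell=1$ or $\ell=2$, gives at least $cd^2$ eigenfunctions in $\mathcal I^\perp$.\qed

\section{Proof of Theorem~\ref{thm:spec}}
By \eqref{eq:count} and \eqref{eq:V0}, for $0<a<a'<\lambda$ and large $d$ we have $n_{0,d}(a)\ne n_{0,d}(a')$. By continuity, $1$ is then an eigenvalue of $\lambda K_0(w)$ for some $w\in[\lambda-a',\lambda-a]$. This proves the first assertion. The second rests on two lemmas.

\subsection{Invariance of the eigenvalues}
\begin{lemma}\label{lem:deform}
In the setting of Section~\ref{sec:contour}, let $\varphi$ be admissible with $0\le\varphi\le\varphi_0$ and $|r\varphi'|\le\eta/2$. For large $d$, if $I-\lambda K_\ell^\varphi(w_d)$ is invertible, then so is $I-\lambda K_\ell(w_d)$.
\end{lemma}
\begin{proof}
For $\tau$ in a thin connected neighbourhood of the segment $[0,i]$, define $T(\tau)$ in the same way as $K_\ell^\varphi(w_d)$, using $\gamma_\tau(u)=ue^{-2\tau\varphi(r)}$. Each $\gamma_\tau$ is an admissible contour, reparametrized by a diffeomorphism of $(0,\infty)$ which is the identity outside a compact set. The kernel bounds in the proof of Proposition~\ref{prop:symbol} therefore hold uniformly in $\tau$ for large $d$. The integrands are holomorphic in $\tau$, so $T$ is a holomorphic family of bounded operators, with $T(i)=K_\ell^\varphi(w_d)$.

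For real $\tau$, a change of variables shows that $T(\tau)$ is unitarily equivalent to $K_\ell(w_d)$, which is compact. The compact operators form a closed subspace, so the identity theorem shows that every $T(\tau)$ is compact. If $I-\lambda T(i)$ is invertible, the analytic Fredholm theorem shows that $I-\lambda T(\tau)$ is invertible outside a discrete set. In particular it is invertible for some real $\tau$.
\end{proof}

\subsection{Choice of the angle}
On an interval where $\varphi\equiv\varphi_0>0$, Proposition~\ref{prop:symbol} reads
\begin{equation}\label{eq:Z}
s_\ell^\varphi=\frac{h_\ell(\zeta)}Z,\qquad\zeta=wre^{-i\varphi_0},\qquad Z^2=\frac14+\frac{e^{2i\varphi_0}}{2r^2}+e^{4i\varphi_0}\Big(\frac1{4r^4}+\xi^2\Big).
\end{equation}
Since $0<\varphi_0<\pi/4$,
\begin{equation}\label{eq:ImZ}
\Im Z^2\ge\frac{\sin2\varphi_0}{2r^2}>0 .
\end{equation}
At $\xi=0$ we have $Z=(1+\hat r^{-2})/2$. By continuity in $\xi$, $Z$ always lies in the open first quadrant.

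\begin{lemma}\label{lem:angle}
Let $0<\arg w<\pi/2$ and $w-\lambda\notin D_\lambda$. There is $\varphi_0\in(0,\pi/4)$ with $\varphi_0\le\arg w$ such that $\lambda h_\ell(\zeta)\ne Z$ for all $\ell$, $r$ and $\xi$.
\end{lemma}
\begin{proof}
Write $\chi=\arg\zeta=\arg w-\varphi_0$.

\emph{Case 1: $\arg w<\pi/4$.} Take $\varphi_0=\arg w$. Then $h_\ell(\zeta)$ is real and $Z$ is not.

\emph{Case 2: $\arg w\ge\pi/4$ and $|w|>\lambda/2$.} Choose $\varphi_0$ so close to $\pi/4$ that $0<\chi\le\pi/4$ and $4|w|^2\sin2\varphi_0>\lambda^2$. By \eqref{eq:h}, $H=|\zeta|h_\ell(\zeta)$ is an average of the points $(e^{i\chi}+te^{-i\chi})^{-1}$ with $t\ge0$. These lie on a circular arc with one end at the origin. By convexity of the corresponding circular segment, $H=|H|e^{i\theta}$ satisfies $|\theta|\le\chi$ and
\[
|H|\le\frac{\sin(\chi-\theta)}{\sin2\chi}=\frac12\Big(\frac{\cos\theta}{\cos\chi}-\frac{\sin\theta}{\sin\chi}\Big).
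\]
If $\theta\le0$, then $\Im H^2\le0$. If $\theta>0$, the right-hand side increases with $\chi$, so
\[
\Im H^2\le\sin^2(\pi/4-\theta)\sin2\theta=\tfrac12(1-\sin2\theta)\sin2\theta\le\tfrac18 .
\]
Hence $\Im\big(\lambda^2h_\ell(\zeta)^2\big)\le\lambda^2/(8|w|^2r^2)$, which is smaller than $\Im Z^2$ by \eqref{eq:ImZ}.

\emph{Case 3: $\arg w\ge\pi/4$ and $\lambda\le3/8$.} Take $\varphi_0=\pi/8$, so that $\pi/8\le\chi<3\pi/8$. Then $\Re Z^2>1/4$, whence $\Re Z>1/2$. For $j\ne0$,
\[
\Big|\frac\zeta{\zeta^2+j^2}\Big|\le\frac1{\Re(\zeta+j^2/\zeta)}\le\frac1{2|j|\cos\chi}.
\]
If $\ell$ is odd, this gives $|\lambda h_\ell(\zeta)|\le\lambda/(2\cos\chi)<1/2$, because $\cos(3\pi/8)>3/8$. If $\ell$ is even, the term $j=0$ contributes nothing to $\Im(e^{i\chi}h_\ell(\zeta))$, and the other terms have $|j|\ge2$. Since $\lambda<\sin2\chi$,
\[
\Im\big(e^{i\chi}\lambda h_\ell(\zeta)\big)\le\frac\lambda{4\cos\chi}<\frac{\sin\chi}2<\Im(e^{i\chi}Z).\qedhere
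\]
\end{proof}

\subsection{Conclusion of the proof}
Suppose that the second assertion of Theorem~\ref{thm:spec} fails. Along a sequence $d\to\infty$ there are then eigenvalues $z_d$ with $\Re z_d\ge-\lambda+\varepsilon$, at distance more than $\varepsilon$ from $(-\lambda,0]\cup D_\lambda$. For each of them, some $I-\lambda K_{\ell_d}(w_d)$ is not invertible. By Lemma~\ref{lem:large}, $\ell_d$ and $w_d$ are bounded. After passing to a subsequence, and conjugating if necessary, we have $\ell_d=\ell$ and $w_d\to w$, with $w$ as in Lemma~\ref{lem:angle}.

Take $\varphi_0$ from that lemma. Choose $R$ so large that the bound of Proposition~\ref{prop:symbol} gives $|\lambda s_\ell^\varphi|\le1/2$ for $r\notin[1/R,R]$ and every admissible $\varphi$. Then choose $\varphi$ as in Lemma~\ref{lem:deform}, equal to $\varphi_0$ near $[1/R,R]$. This is possible because its support may be as large as we wish. By \eqref{eq:Z} and Lemma~\ref{lem:angle}, $\lambda s_\ell^\varphi$ never equals $1$. Lemma~\ref{lem:semi}(b) shows that $I-\lambda K_\ell^\varphi(w_d)$ is invertible for large $d$. By Lemma~\ref{lem:deform}, so is $I-\lambda K_\ell(w_d)$. This is a contradiction.\qed

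\subsection{Proof of Corollary~\ref{cor:ghost}}
The rational function $h_\ell$ has $\ell+1$ simple poles and vanishes at infinity, and $\Re h_\ell(w)$ has the sign of $\Re w$. Thus $\lambda h_\ell(w)=1$ has $\ell+1$ roots, all with $\Re w>0$. For odd $\ell$ and real $w$ we have $\lambda h_\ell(w)\le\lambda/2<1$, so these roots are not real. Since $h_\ell(w)\to0$ as $\ell\to\infty$ for each fixed $w$, infinitely many of them are distinct. The case $\ell=1$ gives the stated pair.

Next, every non-real root satisfies $|w|\ge1$. Indeed,
\[
\Im h_\ell(w)=\Im w\;\E\frac{J_\ell^2-|w|^2}{|w^2+J_\ell^2|^2}.
\]
Let $|w|<1$. For odd $\ell$ the expectation is positive. For even $\ell$, zero is the most likely value of $J_\ell$, so the expectation is at most
\[
\mathbb P(J_\ell=0)\Big(-\frac1{|w|^2}+2\sum_{k\ge1}\frac1{4k^2-1}\Big)=\mathbb P(J_\ell=0)\big(1-|w|^{-2}\big)<0 .
\]
Non-real points of $\Sigma^{\rm H}$ therefore satisfy $|z+\lambda|\ge1>\lambda/2$. Each is at a positive distance from $(-\lambda,0]\cup D_\lambda$, and Theorems~\ref{thm:pseudo} and~\ref{thm:spec} give the claim.\qed

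\appendix
\section{Auxiliary results}
Let $\hbar=2/d$. For a Schwartz function $s$ on $\R^2$, let $\mathrm{Op}(s)$ be the Weyl quantization $s(\hbar u,-i\partial_u)$ on $L^2(\R,\mathrm du)$. The first variable is $\varrho=\hbar u$, which equals $r^2$ in the main text. We use the following standard facts \cite{Zw}. Real symbols give self-adjoint operators, and transposition changes $\xi$ to $-\xi$. As $\hbar\to0$, the left and Weyl quantizations differ by $O(\hbar)$ in norm, and
\[
\|\mathrm{Op}(s)\mathrm{Op}(s')-\mathrm{Op}(ss')\|\to0,\quad\|\mathrm{Op}(s)\|\to\sup|s|,\quad2\pi\hbar\operatorname{tr}\big(\mathrm{Op}(s)^k\big)\to\iint s^k\rd\varrho\rd\xi .
\]
Operators on $L^2(0,\infty)$, and their symbols, are extended by zero. We say that a sequence $T_d$ \emph{has the symbol} $s\in C_0(\R^2)$ if, for every $\varepsilon>0$, there is a Schwartz function $s'$ with $\sup|s-s'|\le\varepsilon$ and $\limsup_d\|T_d-\mathrm{Op}(s')\|\le\varepsilon$.

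\begin{lemma}\label{lem:semi}
Let $T_d$ have the symbol $s$.
\begin{enumerate}
\item[(a)] $\|T_d\|\to\sup|s|$. Symbols respect sums and products, and transposition changes $\xi$ to $-\xi$.
\item[(b)] If $s$ never equals $1$, then $\limsup_d\|(I-T_d)^{-1}\|<\infty$. Otherwise $\|(I-T_d)^{-1}\|\to\infty$.
\item[(c)] If the $T_d$ are compact and self-adjoint, $s$ is real and $\{s=1\}$ is a null set, then $2\pi\hbar$ times the number of eigenvalues larger than $1$ converges to the area of $\{s>1\}$.
\item[(d)] An operator with kernel $j(\hbar u,u'-u)$ has norm at most $\int\sup_\varrho|j(\varrho,t)|\rd t$. If this is finite, and $j$ is continuous for $t\ne0$ and compactly supported in $\varrho$, then the operator has the symbol $\int j(\varrho,t)e^{i\xi t}\rd t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by approximation.

For (b), suppose first that $s\ne1$ everywhere, and approximate $s/(1-s)\in C_0$ by a Schwartz function $s'$. By (a), $I+\mathrm{Op}(s')$ is a two-sided inverse of $I-T_d$ up to an error of norm at most $1/2$, for large $d$. If instead $s=1$ somewhere, choose $s'$ with $\sup|s'|=1$ and $\sup|(1-s)s'|\le\varepsilon$. Then $\|\mathrm{Op}(s')\|\to1$, while $\limsup_d\|(I-T_d)\mathrm{Op}(s')\|\le\varepsilon$.

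For (c), let $s'$ be a real Schwartz function, and let $f$ be continuous and vanish near zero. Approximating $f(x)/x^2$ by polynomials gives $2\pi\hbar\operatorname{tr}f(\mathrm{Op}(s'))\to\iint f(s')$. By the min--max principle, a perturbation of norm $\varepsilon$ moves eigenvalues by at most $\varepsilon$. All limit points of the normalized count therefore lie between the areas of $\{s>1+4\varepsilon\}$ and $\{s>1-4\varepsilon\}$. Let $\varepsilon\to0$.

The bound in (d) is Young's inequality. It allows us to replace $j$ by a function in $C_c^\infty(\R^2)$, for which the operator is the left quantization of the stated symbol.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC} J. Aguilar and J. M. Combes. A class of analytic perturbations for one-body Schr\"odinger Hamiltonians. \emph{Comm. Math. Phys.} 22, 1971.
\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.
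\bibitem{BKR} J. Bierkens, K. Kamatani and G. O. Roberts. High-dimensional scaling limits of piecewise deterministic sampling algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{BVL} J. Bierkens and S. M. Verduyn Lunel. Spectral analysis of the zigzag process. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 2022.
\bibitem{BS} N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{BVD} A. Bouchard-C\^ot\'e, S. J. Vollmer and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{DPBD} G. Deligiannidis, D. Paulin, A. Bouchard-C\^ot\'e and A. Doucet. Randomized Hamiltonian Monte Carlo as scaling limit of the bouncy particle sampler and dimension-free convergence rates. \emph{Ann. Appl. Probab.} 31, 2021. arXiv:1808.04299.
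\bibitem{EN} K.-J. Engel and R. Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.} 76, 1988.
\bibitem{GN} A. Guillin and B. Nectoux. Low-lying eigenvalues and convergence to the equilibrium of some piecewise deterministic Markov processes generators in the small temperature regime. \emph{Ann. Henri Poincar\'e} 21, 2020.
\bibitem{HHS} F. H\'erau, M. Hitrik and J. Sj\"ostrand. Tunnel effect and symmetries for Kramers--Fokker--Planck type operators. \emph{J. Inst. Math. Jussieu} 10, 2011.
\bibitem{Hu} W. Hunziker. Distortion analyticity and molecular resonance curves. \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 45, 1986.
\bibitem{LeW} J. Lehner and G. M. Wing. On the spectrum of an unsymmetric operator arising in the transport theory of neutrons. \emph{Comm. Pure Appl. Math.} 8, 1955.
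\bibitem{LL} J. Lu and Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.
\bibitem{LW} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{MM} L. Miclo and P. Monmarch\'e. \'Etude spectrale minutieuse de processus moins ind\'ecis que les autres. \emph{S\'eminaire de Probabilit\'es XLV}, 2013.
\bibitem{MW} P. Monmarch\'e and L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.
\bibitem{PW} E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E} 85, 2012.
\bibitem{SK} H. Shiba and K. Kamatani. Diffusive scaling limits of forward event-chain Monte Carlo: provably efficient exploration with partial refreshment. arXiv:2602.17087, 2026.
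\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\bibitem{TE} L. N. Trefethen and M. Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.
\bibitem{Zw} M. Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.
\end{thebibliography}
\end{document}
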